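# Minimum Relay Memory for Opportunistic Network Coding in Bidirectional Wireless Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opportunistic network coding lets a relay serve two opposite flows with one broadcast. In the scheme analyzed by Kafaie, Ahmed, Chen and Dobre, every relay decodes, so it must retain packets that it has already forwarded. We determine how much relay memory is actually needed. We consider a chain of $k$ nodes with $L$-bit packets, at most $c$ queued packets per flow at each relay, reliable acknowledgements, retransmission until success, and unrestricted memory at the two end nodes. A code must work for every order of transmissions and every loss pattern. For $k\ge5$, the usual XOR format needs relay buffers of exactly $4c$ packets. We construct a binary code, based on Pascal's triangle, that delivers every packet at the same moment with buffers of $2c-1$ packets and an $O(\log c)$-bit header. No code with these delivery times uses less, if its headers are independent of the packet contents. On long chains, later decoding does not help either. For fixed $c$, any code, linear or not, that uses at most $2c-2$ packets per relay and decodes with error probability at most $1/L$ once the chain is empty must lengthen its frames by $\Omega(\min\{k,L\})$ bits.

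## 1 Introduction

Two flows that cross a wireless chain in opposite directions can share transmissions, because one XOR of two packets is useful to both neighbors of a relay. Kafaie et al. [1] study the throughput and end-to-end delay of this technique under IEEE 802.11 DCF. Their relays never wait for a coding partner, and the two receivers of a coded packet may succeed or fail separately.

That analysis takes the queues to be unlimited and the coding overhead to be negligible. It also uses the fact that decoding in a chain always succeeds, since the unwanted half of a coded packet has already passed through the receiver. This fact has a cost in memory, because the receiver must still have that packet. A relay therefore stores its own two queues and a copy of one queue of each neighbor.

Random linear network coding needs much less memory [9]. However, it gives up both immediate decoding and short headers, on which the model of [1] depends. We ask how far the memory can be reduced while either property is kept. With a limit of $c$ packets per flow at each relay, and in the model of Section 3, we obtain three results.

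1. We construct a code with buffers of $2c-1$ packets that has the transmissions and delivery times of opportunistic XOR coding, which needs $4c$ when $k\ge5$. Relays never decode, and the header contains only two queue lengths. For $c=1$, one stored packet carries both flows through a chain of any length.

2. We prove that $2c-1$ is the exact minimum for these delivery times. This holds for every $k\ge3$, for nonlinear codes, and for headers of any length that do not depend on the packet contents.

3. We prove that the same threshold applies asymptotically when decoding may wait until the chain is empty and may fail with probability $1/L$. For fixed $c$, if frames exceed the packet length by $o(\min\{k,L\})$ bits, then buffers of $2c-1-o(1)$ packets are necessary as $k,L\to\infty$. In contrast, $c$ packets suffice if the end nodes are told all losses. Hence the min-cut buffer size cannot be reached with short headers when $c\ge2$.

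Section 2 reviews earlier work, and Section 3 defines the model. Section 4 presents the code and the lower bounds, Section 5 relates them to throughput and delay, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Background and Related Work

Wu, Chou and Kung [2] introduce XOR coding for information exchange along a line, including a distributed version that tolerates losses. Katti et al. [3] implement opportunistic XOR coding with a pool of stored packets for decoding. Kafaie et al. [1] model this form of coding on a chain as a queuing network.

Relays that forward mixtures without decoding them are known for fixed transmission patterns, for example in physical-layer network coding [4]. Voskoboynik, Permuter and Cohen [5] describe such a recursion for a synchronous line. They observe that it no longer applies when delays vary, and their asynchronous scheme requires each node to decode and store the messages. Our code needs neither synchronization nor decoding at the relays.

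Finite-memory coding is studied by Lun et al. [6] and Vellambi et al. [7] for one-way traffic, and by Haeupler and Médard [8] for dissemination. The closest result is by Haeupler, Kim and Médard [9]. They show that random linear coding with finite buffers attains, with high probability, the min-cut of the time-expanded network on any fixed schedule. In our setting this corresponds to buffers of $c$ packets. Their frames carry coefficient vectors, which are not charged against the capacity. Theorem 3 shows that a large overhead is unavoidable at this buffer size, whatever code is used.

Storing combinations in place of packets also appears in the work of Sundararajan et al. [10], and moving storage to the edge of a network appears in that of Bhadra and Shakkottai [11]. The algebra behind our code is classical. The array in (1) satisfies the relation of Ledrappier's three-dot system [12], and related properties of Pascal's triangle underlie universally decodable matrices [13]. To our knowledge, its use for asynchronous two-way relaying and the lower bounds below are new. Table 1 compares the approaches.

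**Table 1.** Coding schemes for two opposite flows with arbitrary losses.

| Scheme | Relays decode | Decoded on arrival | Header | Relay buffer |
|---|---|---|---|---|
| XOR of native packets [1]–[3] | yes | yes | packet indices | $4c$ |
| Random linear coding [9] | no | not guaranteed | coefficient vector | $c$ |
| Pascal code (Theorem 1) | no | yes | $O(\log c)$ bits | $2c-1$ |

## 3 System Overview

Table 2 lists the main symbols. Logarithms have base 2, $x^+=\max\{x,0\}$, and sums of packets are bitwise XORs.

**Table 2.** Main symbols.

| Symbol | Description |
|---|---|
| $k$, $r$ | number of nodes, and number of relays $r=k-2$ |
| $L$, $L+h$ | packet length and frame length in bits |
| $c$ | queue limit per flow at a relay |
| $B$ | relay buffer size in packets |
| $m_i$, $n_i$ | frames accepted by $N_i$ from the left and from the right |
| $a_i$, $b_i$ | queue lengths of flows 1 and 2 at $N_i$ |

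### 3.1 Network Model and Assumptions

The nodes $N_1,\dots,N_k$, with $k\ge3$, form a chain from left to right. Only neighbors receive each other's frames. Flow 1 carries packets $P_1,P_2,\dots$ from $N_1$ to $N_k$, and flow 2 carries $Q_1,Q_2,\dots$ in the opposite direction. Packets are independent and uniform in $\mathbb F_2^L$. The chain starts empty.

The queue lengths of a relay are the counters
$$a_i=m_i-m_{i+1},\qquad b_i=n_i-n_{i-1}.$$
They are defined whatever the relay actually stores. For the end nodes we put $(a_1,b_1)=(1,0)$ and $(a_k,b_k)=(0,1)$.

As in [1], nodes are half-duplex and acknowledgements are reliable. We depart from [1] in two respects. A relay refuses a packet if it already queues $c$ packets of that flow. Also, a packet that is lost or refused stays at the head of its queue, with no retry limit.

### 3.2 Data Link Layer Description

In an *event*, a node $N_i$ with $(a_i,b_i)\ne(0,0)$ transmits a frame, and some subset of its neighbors accepts it.

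- $N_{i+1}$ may accept only if $a_i>0$ and $a_{i+1}<c$.
- $N_{i-1}$ may accept only if $b_i>0$ and $b_{i-1}<c$.

The transmitter learns the outcome afterwards. A *schedule* is any finite sequence of events, chosen independently of the packet contents.

Back-off, clock freezing, collisions and bit errors matter here only through the schedule they produce. Concurrent transmissions can be listed in any order, since a node cannot accept a frame while it transmits or accepts another. Frames that are not accepted are discarded. Allowing nodes to use them would not affect our lower bounds, since all such frames might have been lost.

### 3.3 Codes

A *$(B,h)$ code* uses frames of $L+h$ bits. Between events, each relay keeps a buffer of at most $BL$ bits, which is its only state that depends on the packets. It computes its frames from the buffer, and it updates the buffer using the frames it accepts. These maps may be nonlinear. They may also depend on the entire past schedule and on a random seed shared by all nodes.

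An end node has unlimited memory. It obtains each of its own packets when it first transmits that packet. It knows the frames it has accepted, the transmitter of every past event, and all outcomes on its own link. It is not told the outcomes on other links. If it is told these as well, we call the code *informed*. Informed codes with $h=0$ include all codes with an $L$-bit payload and a packet-independent header of any length.

We use two decoding requirements.

- A code is *prompt* if it is deterministic and, on every schedule, each end node recovers the $m$-th packet addressed to it as soon as it has accepted $m$ frames. These are the delivery times of opportunistic XOR coding.
- A code is *reliable* if, after every schedule that leaves all relay queues empty, each packet that entered the chain can be estimated by its destination with error probability at most $1/L$. The probability is over the packets and the seed.

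Every prompt code is reliable.

## 4 Problem Formulation

We first find the buffer size of the conventional scheme. We then present the new code and the bounds that match it.

### 4.1 XOR of Native Packets

In the conventional format, the payload is the XOR of the head packets of the transmitter's nonempty queues.

**Proposition 1.** *For $k\ge5$, the smallest $B$ with which the relays can produce this format on every schedule is $4c$, for any packet-independent headers.*

The proof is in Appendix A. Thus no saving is possible unless the transmitted payloads change.

### 4.2 The Pascal Code

**Theorem 1.** *For all $k\ge3$ and $c,L\ge1$, there is a prompt code with*
$$B=2c-1,\qquad h=2\lceil\log(c+1)\rceil .$$
*Apart from its buffer, a relay keeps only $(a_i,b_i)$. It performs $O(c)$ packet XORs per event.*

Sections 4.2.1 and 4.2.2 prove the theorem.

#### 4.2.1 The array

Every payload is an entry of one array that does not depend on the schedule. By partial fractions, the ring $\mathbb F_2[z,z^{-1},(1+z)^{-1}]$ has the basis
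$$z^t\ (t\ge0),\qquad z^{-m}\ (m\ge1),\qquad (1+z)^{-n}\ (n\ge1).$$
Let $\Lambda$ be the linear map that sends these elements to $0$, $P_m$ and $Q_n$, respectively. For all integers $m,n$, define
$$X(m,n)=\Lambda\big(z^{-m}(1+z)^{-n}\big).$$
Since $z+(1+z)=1$, the array obeys Pascal's rule
$$X(m,n)=X(m-1,n)+X(m,n-1).\tag{1}$$
Expanding $(1+z)^t$ gives, for $t\ge0$,
$$X(m,n-t)=\sum_{s=0}^{t}\binom ts X(m-s,n).\tag{2}$$

For $m,n\ge0$, the function $z^{-m}(1+z)^{-n}$ has poles of orders $m$ and $n$ at $0$ and $1$, with leading coefficients 1. Hence the array is *triangular*: $X(m,n)$ involves only $P_1,\dots,P_m$ and $Q_1,\dots,Q_n$, it contains $P_m$ if $m\ge1$, and it contains $Q_n$ if $n\ge1$.

#### 4.2.2 Coding module

Relay $N_i$ maintains the $B=2c-1$ values
$$w_s=X(m_i-s,\,n_i),\qquad 0\le s<B.\tag{3}$$
Initially they are all zero, because $\Lambda(z^s)=0$. The header of every frame is the transmitter's pair $(a_i,b_i)$.

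*Transmission.* Put $a'=(a_i-1)^+$ and $b'=(b_i-1)^+$. The relay sends
$$X(m_i-a',\,n_i-b')=\sum_{s=0}^{b'}\binom{b'}s w_{a'+s}.\tag{4}$$
The equality follows from (2). All terms are stored, since $a'+b'\le B-1$. The end node $N_1$ sends $X(m_2+1,n_1)$, and $N_k$ sends $X(m_k,n_{k-1}+1)$.

In the next two rules, counters have their values before the event.

*Acceptance from the left.* By (4) and the rule for $N_1$, the payload is
$$x=X(m_i+1,\,n_i-t),\qquad t=b_i+(b_{i-1}-1)^+\le B .$$
The relay finds $t$ from the header. By (2),
$$X(m_i+1,n_i)=x+\sum_{s=1}^{t}\binom ts w_{s-1}.\tag{5}$$
It shifts the buffer by one position, discards the last value, and stores (5) as $w_0$. This restores (3).

*Acceptance from the right.* The payload is
$$x=X(m_i-t,\,n_i+1),\qquad t=a_i+(a_{i+1}-1)^+\le B .$$
Write $w'_s=X(m_i-s,n_i+1)$ for $0\le s\le B$. By (1),
$$w'_t=x,\qquad w'_s+w'_{s+1}=w_s\quad(0\le s<B).\tag{6}$$
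Working outward from $s=t$ gives all $w'_s$ with $B$ XORs. The relay keeps $w'_0,\dots,w'_{B-1}$, which restores (3).

*Decoding.* Suppose that both end nodes have decoded all packets delivered so far. By triangularity, they can compute the payloads they must send. The next frame that $N_k$ accepts is $X(m_k+1,n)$ with $n=n_{k-1}-(b_{k-1}-1)^+$. The node knows $n_{k-1}$ from acknowledgements and $b_{k-1}$ from the header. By triangularity, it knows every packet in this entry except $P_{m_k+1}$, and so it recovers that packet. The argument for $N_1$ is symmetric. Induction over the events proves Theorem 1. ∎

For $c=1$, a relay has one register and always transmits its content. On accepting a frame, it adds the frame to the register if a packet of the opposite flow is queued. Otherwise it overwrites the register.

#### 4.2.3 Memory at the end nodes

As described, the end nodes retain the whole session. This can be avoided by attaching one sequence number to each packet, which the relays keep and forward with its queue position.

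Let $\nu_m$ be the value of $n_1$ when $P_m$ enters the chain, with $\nu_0=0$. At that moment, define $\Lambda(z^{-m})$ so that $X(m,\nu_m)=P_m$, which triangularity permits. Treat flow 2 symmetrically. The sources now transmit unmodified packets, and the relay rules are unchanged. The number $\nu_m$ travels with the $m$-th packet as a cumulative acknowledgement.

Node $N_k$ keeps $X(m_k-s,n_{k-1})$ for $0\le s<d$, where $d=n_{k-1}-\nu_{m_k}$. When one of its packets is accepted, (6) with $t=0$ gives the required $d+1$ values. When it accepts a frame, (5) applies with $t=(b_{k-1}-1)^+\le d$. It then obtains $P_{m_k+1}$ from (2), since $n_{k-1}-\nu_{m_k+1}\le d$. Thus an end node stores one value for each of its packets not yet acknowledged end to end.

### 4.3 Lower Bound for Prompt Codes

**Theorem 2.** *For all $k\ge3$ and $c,L\ge1$, every prompt informed code with $h=0$ has $B\ge2c-1$.*

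The proof is in Appendix B. The header of the Pascal code is independent of the packets, so the bound is attained.

### 4.4 Lower Bound for Arbitrary Decoding Delay

The next bound does not require promptness. It also makes no distinction between header and payload.

**Theorem 3.** *Let $\Delta=h+\log c+2$. Every reliable $(B,h)$ code whose end nodes are not informed satisfies*
$$B\ \ge\ 2c-1-\frac{3c^2\Delta}{L}-\sqrt{\frac{c^3\Delta}{k-2}}\,.\tag{7}$$
*In particular, if $B\le2c-2$, then*
$$h\ \ge\ \min\Big\{\frac{L}{6c^2},\ \frac{k-2}{4c^3}\Big\}-\log c-2.\tag{8}$$

Appendix C contains the proof, whose idea is as follows. One packet of flow 1 passes relays that each queue $c$ packets of flow 2. At every relay, the losses decide which of $c$ nearly independent broadcasts carries it onward. A short header cannot report all these choices to the destination, so the downstream relays must erase the effect of most of them. To do so they must share about $c-1$ packets of information with the relay. On average, each relay must also hold $c$ packets of information that the downstream relays lack.

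### 4.5 When Smaller Buffers Suffice

**Proposition 2.** *For all $k\ge3$ and $c,L\ge1$:*

1. *There is an informed reliable code with $B=c$, $h=0$ and zero error.*
2. *There is a prompt code, not informed, with $B=c$ and $h=L$.*
3. *Every reliable code with zero error has $B\ge c$, informed or not and for any $h$.*

The proof is in Appendix D. Part 1 is a deterministic binary counterpart of [9] for the chain.

Parts 1 and 2 correspond to the two terms in (8). A code can save memory by describing the losses along the chain to the end nodes, or by making frames long enough to serve the two neighbors separately. We do not determine the exact trade-off for intermediate header lengths.

## 5 Performance Evaluation

On any schedule, the Pascal code and the conventional format have the same queue lengths, transmissions and delivery times. If the short headers are neglected, as in [1], they therefore have the same throughput and delay distribution under any access rule that ignores packet contents.

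For example, with $c=15$ the buffer falls from 60 packets to 29, and the coding header is one byte. Plain forwarding with the same queue limits stores up to 30 packets. Conversely, a buffer of $B$ packets supports the queue limit $\lfloor(B+1)/2\rfloor$ in place of $\lfloor B/4\rfloor$.

The throughput is explicit for $c=1$ in an exponential-server model similar to that of [1]. Suppose that the sources are saturated and that each nonempty node independently completes transmissions at rate $\mu$, whether coded or native. Suppose also that each neighbor receives a frame with probability $p$. Each flow is then a totally asymmetric exclusion process on $r=k-2$ sites, with entry, hop and exit rates $\mu p$. At unit rates, its stationary current is $(r+2)/(4r+2)$ [14]. Relays that store a single packet therefore attain the total throughput
$$\theta=\frac{\mu p\,k}{2k-3},$$
which is twice that of either flow alone with the same buffers.

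For the five-node chain simulated in [1], Theorem 2 is the relevant lower bound. Theorem 3 becomes informative only when $k$ is large compared with $c^3$.

## 6 Conclusion and Future Work

We studied the relay memory needed for opportunistic coding on a chain with reliable acknowledgements, persistent retransmission and arbitrary losses. The Pascal code reduces it from $4c$ to $2c-1$ packets with no change in transmissions or delivery times. This is exactly optimal among prompt codes with packet-independent headers. For fixed $c$, it is asymptotically optimal among all reliable codes with overhead $o(\min\{k,L\})$.

Two questions remain. The code does not tolerate packets dropped at a retry limit, because later payloads depend on them, and the minimum memory in that case is open. Also, our lower bounds concern codes that work on every schedule. Codes that need only succeed on typical schedules of a given random model might use less memory.

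## Appendix A: Proof of Proposition 1

It suffices for a relay to keep the last $2c$ packets that it accepted from each flow. These include its own queues and the unwanted part of any incoming XOR.

For necessity, take a relay $N_i$ whose two neighbors are relays. The flows can be moved separately, since acceptance is never forced. Hence we can reach the following state:

- $N_{i-1}$ queues $Q_1,\dots,Q_c$.
- $N_i$ queues $P_{c+1},\dots,P_{2c}$ and $Q_{c+1},\dots,Q_{2c}$.
- $N_{i+1}$ queues $P_1,\dots,P_c$.

Let $Z$ be the buffer of $N_i$. If one flow is drained first, $N_i$ then sends its packets of the other flow uncoded, without having accepted any further frame. So $Z$ determines the $2c$ packets queued at $N_i$.

Now fix $t\le c$. Drain flow 1, deliver $Q_1,\dots,Q_{t-1}$, and bring a new packet $P_{2c+1}$ to $N_{i-1}$. Let $N_i$ accept $P_{2c+1}+Q_t$, and then drain flow 2. The next payload of $N_i$ is $P_{2c+1}$. Thus some function $f_t$ satisfies
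$$f_t(Z,\,P_{2c+1}+Q_t)=P_{2c+1}$$
for all packet values. Since $Z$ does not depend on $P_{2c+1}$, choosing $P_{2c+1}=Q_t$ gives $Q_t=f_t(Z,0)$. By symmetry, $Z$ also determines $P_1,\dots,P_c$. It therefore determines $4c$ packets. ∎

## Appendix B: Proof of Theorem 2

Bring $P=(P_1,\dots,P_c)$ and $Q=(Q_1,\dots,Q_c)$ to $N_2$, and let $Z$ be its buffer. Let $x_1,\dots,x_c$ be its next $c$ frames when only $N_3$ accepts them. Let $x'_1,\dots,x'_c$ be its next $c$ frames when only $N_1$ accepts them. All these frames are functions of $Z$.

In the first case, flow 1 can then be drained without further transmissions by $N_2$. Hence, for fixed $Q$, the frames $x_1,\dots,x_c$ determine $P$. Likewise, for fixed $P$, the frames $x'_1,\dots,x'_c$ determine $Q$.

The relay chooses $x_s$ before it learns who accepts it. So there is a schedule in which $x_s$ is the first frame accepted by $N_1$. Promptness gives $Q_1=D_{s,P}(x_s)$ for some map $D_{s,P}:\mathbb F_2^L\to\mathbb F_2^L$. This map is onto, and therefore bijective. Consequently $x_s$ is a function of $(P,Q_1)$ alone.

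Fix $Q_1$. The frames $x_1,\dots,x_c$ do not depend on $Q_2,\dots,Q_c$, so they determine $P$. The frames $x'_1,\dots,x'_c$ then determine $Q$. Thus $Z$ takes at least $2^{(2c-1)L}$ values. ∎

## Appendix C: Proof of Theorem 3

Put $L'=L-2$ and $F=L+h+\log c$, so that $F-L'=\Delta$. We use Fano's inequality in the following form. Suppose that a tuple $M$ of $\ell$ packets is independent of $S$, and each of these packets can be estimated from $(V,S)$ with error probability at most $1/L$. Then
$$H(V\mid S)\ge I(M;V\mid S)\ge \ell L'.\tag{9}$$

### C.1 The schedule

Number the relays $1,\dots,r$ from left to right. First fill every relay with $c$ packets of flow 2, in a fixed way. Then run $T>r$ rounds. Each round has an independent uniform *pattern* $\sigma\in\{1,\dots,c\}^r$. Round $t$ has three steps.

1. $N_1$ sends its frame for $P_t$, and relay 1 accepts it.
2. For $j=1,\dots,r$ in turn, relay $j$ transmits $c$ times. Its left neighbor accepts all $c$ frames. Its right neighbor accepts only frame number $\sigma_j$.
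3. $N_k$ transmits $c$ times, and relay $r$ accepts all these frames.

The queue limits are respected. Each round ends with $c$ packets of flow 2 and none of flow 1 at every relay. The order of the transmitters does not depend on the patterns. After any round we may stop and drain flow 2 in a fixed way, and reliability applies to that schedule.

Fix a round $t$ with $r<t\le T$, and use the following notation.

- $G$ consists of the seed and the patterns of the earlier rounds.
- $W$ consists of $P_1,\dots,P_{t-1}$ and all packets of flow 2.
- $Z_j$ is the buffer of relay $j$ at the start of the round. It is a function of $(W,G)$.
- $u_j$ is the frame that relay $j$ accepts from the left in this round.
- $V_{t,j}$ is the block of $c$ frames that relay $j$ sends in this round.
- $y$ is the frame that $N_k$ accepts in this round, together with $\sigma_r$. It takes at most $2^F$ values.

### C.2 The buffers hold almost $rc$ packets

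Relays transmit from left to right, so information moves left by at most one hop per round. The $rc$ packets of flow 2 injected in rounds $t-r,\dots,t-1$ have therefore not affected $N_1$ before round $t$.

If we drain the chain at that point, $N_1$ estimates these packets. Its estimates are functions of $Z_1,\dots,Z_r$, of $G$, and of the other packets. By (9) and the chain rule,
$$\sum_{j=1}^r H(Z_j\mid Z_{>j},G)=H(Z_1,\dots,Z_r\mid G)\ge rcL'.\tag{10}$$

### C.3 The broadcasts of a relay are almost independent

Define
$$\varepsilon_{t,j}=cL'-H(V_{t,j}\mid u_j,\sigma_{\le j},G).$$
We claim that, for each $j$,
$$\sum_{t=r+1}^T\varepsilon_{t,j}\le 2cr\Delta.\tag{11}$$

Drain the chain after round $T$. Let $S$ consist of the seed, all patterns and all packets of flow 1. Given $S$, the state of the nodes left of relay $j$ is at every time a function of the frames accepted leftward from relay $j$ so far.

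There are $c(T+r)$ such frames in total, and $N_1$ estimates equally many packets. By (9), these frames have entropy at least $c(T+r)L'$ given $S$. Exactly $2cr$ of them lie outside rounds $r+1,\dots,T$. Hence
$$\sum_{t=r+1}^T H(V_{t,j}\mid \text{earlier such frames},S)\ge c(T+r)L'-2crF .$$
In round $t$, the triple $(u_j,\sigma_{\le j},G)$ is a function of the conditioning variables. This proves (11).

Now fix $j$ as well as $t$. Write $u=u_j$ and $Z'=Z_{>j}$. Let $\tilde H$ and $\tilde I$ denote entropy and mutual information conditioned additionally on $(G,\sigma_{<j})$.

Let $v=(v_1,\dots,v_c)$ be the frames that relay $j$ sends if $\sigma_j=c$. This tuple is a function of $(Z_j,u,G,\sigma_{<j})$. The relay learns each outcome only after transmitting, so when $\sigma_j=s$ its right neighbor accepts $v_s$.

The variable $\sigma_j$ is uniform and independent of $(u,v,G,\sigma_{<j})$. On $\{\sigma_j=c\}$ we have $V_{t,j}=v$. For any other value of $\sigma_j$, the entropy of $V_{t,j}$ is at most $cF$. Therefore
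$$cL'-\varepsilon_{t,j}\le \frac1c\,\tilde H(v\mid u)+(c-1)F,$$
which rearranges to
$$\tilde H(v\mid u)\ge cL'-c(c-1)\Delta-c\,\varepsilon_{t,j}.\tag{12}$$

### C.4 The destination learns little about the pattern

If the chain is drained after round $t$, everything that $N_k$ knows is a function of $(W,G,y)$. So one estimator of $P_t$ from $(W,G,y)$ has error probability at most $1/L$ for every value of $\sigma$. By (9), and since $H(y)\le F$,
$$I(P_t;y\mid W,G)\ge L',\qquad H(y\mid P_t,W,G)\le\Delta.\tag{13}$$
Both inequalities remain valid if we condition on any coordinates of $\sigma$ or fix their values.

Put $I_j=\tilde I(y;\sigma_j\mid P_t,W)$. The chain rule and (13) give
$$\sum_{j=1}^r I_j=I(y;\sigma\mid P_t,W,G)\le\Delta.\tag{14}$$

Also, $y$ is a function of $(u,W,G,\sigma)$, and $\sigma_{\ge j}$ is independent of $(u,W,G,\sigma_{<j})$. So (13) implies $\tilde H(u\mid W)\ge L'$. Hence
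$$\tilde I(u;Z_j\mid Z')\le\tilde I(u;W)\le\Delta.\tag{15}$$

### C.5 The downstream buffers relate the broadcasts

Let $\Omega=(P_t,W,G,\sigma_{<j})$. Let $\mu_s$ be the law of $y$ given $\Omega$ and $\sigma_j=s$, so that the remaining randomness is $\sigma_{>j}$. This law depends on $\Omega$ only through $(v_s,Z',G,\sigma_{<j})$.

Given $\Omega$, draw $y_1$ from $\mu_1$. For each $s\ge2$, draw $y_s$ with law $\mu_s$, maximally coupled to $y_1$. Then
$$\delta_s:=\Pr[y_s\ne y_1]=\mathbb E\,\|\mu_s-\mu_1\|_{\rm TV}.$$
The pair $(\Omega,y_s)$ has the law of $(\Omega,y)$ given $\sigma_j=s$. By (13),
$$\tilde H(y_s\mid v_s,Z')=\tilde H(y_s\mid P_t,W)\le\Delta$$
and
$$\tilde I(v_s;y_s\mid Z')\ge\tilde H(y_s\mid W)-\tilde H(y_s\mid P_t,W)\ge L'.$$
The second inequality gives $\tilde H(v_s\mid y_s,Z')\le\Delta$.

Apply Fano's inequality to the first $L$ bits of $y_s$, and bound the entropy of the rest by $h+\log c$. This gives $H(y_s\mid y_1)\le\Delta+\delta_sL$. Consequently,
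$$\begin{aligned}\tilde H(v_s\mid v_1,Z')&\le\tilde H(y_1\mid v_1,Z')+H(y_s\mid y_1)+\tilde H(v_s\mid y_s,Z')\\&\le3\Delta+\delta_sL.\end{aligned}\tag{16}$$

Let $\bar\mu=\frac1c\sum_s\mu_s$ and $d_s=\mathbb E\|\mu_s-\bar\mu\|_{\rm TV}$. By the inequalities of Jensen and Pinsker,
$$\sum_s d_s^2\le\sum_s\mathbb E\,D(\mu_s\|\bar\mu)=cI_j .$$
The triangle and Cauchy–Schwarz inequalities then give
$$\sum_{s\ge2}\delta_s\le(c-1)d_1+\sum_{s\ge2}d_s\le c\Big(\sum_sd_s^2\Big)^{1/2}\le\sqrt{c^3I_j}.$$
Summing (16) over $s\ge2$ and adding $H(v_1)\le F$, we obtain
$$\tilde H(v\mid Z')\le F+3(c-1)\Delta+L\sqrt{c^3I_j}.\tag{17}$$

### C.6 Combining the bounds

The variable $\sigma_{<j}$ is independent of $(Z_1,\dots,Z_r,G)$, and $v$ is a function of $(Z_j,u,G,\sigma_{<j})$. Thus
$$\begin{aligned}
H(Z_j\mid Z',G)&\le\tilde I(u;Z_j\mid Z')+\tilde H(v\mid Z')+\tilde H(Z_j\mid u,v)\\
&\le\tilde I(u;Z_j\mid Z')+\tilde H(v\mid Z')+BL-\tilde H(v\mid u).
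\end{aligned}$$
Substituting (12), (15) and (17) gives
$$H(Z_j\mid Z',G)\le BL-(c-1)L'+(c^2+2c-1)\Delta+L\sqrt{c^3I_j}+c\,\varepsilon_{t,j}.$$

Average this inequality over $j$. By (10), the left side averages to at least $cL'$. By (14) and concavity, $\sqrt{I_j}$ averages to at most $\sqrt{\Delta/r}$. Next average over $t=r+1,\dots,T$, apply (11), and let $T\to\infty$. The result is
$$BL\ge(2c-1)L'-(c^2+2c-1)\Delta-L\sqrt{c^3\Delta/r}.$$
Since $L'\ge L-\Delta$ and $c^2+4c-2\le3c^2$, this proves (7). If $B\le2c-2$, one of the last two terms in (7) has magnitude at least $1/2$, which gives (8). ∎

## Appendix D: Proof of Proposition 2

*Part 1.* The sources send unmodified packets, and each relay stores $c$ binary linear combinations. All coefficients are determined by the schedule, so they are known to every node.

Let $U_i$ be the span of the flow-1 coefficient vectors of the frames that $N_i$ has accepted from the left. We maintain the following invariant, together with its mirror image for flow 2:

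- $\dim U_i=m_i$ and $U_{i+1}\subseteq U_i$.
- At each relay, the flow-1 coefficient vectors of the stored combinations lie in $U_i$ and span $U_i/U_{i+1}$.

A relay thus has two surjective linear maps $\varphi,\psi$ from $\mathbb F_2^c$ to quotient spaces of dimensions $a_i$ and $b_i$. It transmits a combination $e$ such that $\varphi(e)\ne0$ if $a_i>0$, and $\psi(e)\ne0$ if $b_i>0$. Such an $e$ exists because a vector space is not the union of two proper subspaces. Each acceptance enlarges the receiver's space by one dimension inside the transmitter's space. The transmitter's maps remain surjective.

An accepting relay temporarily has $c+1$ combinations. They map onto both of its quotient spaces, which have dimension at most $c$. Both kernels are therefore nonzero. By the same fact about subspaces, applied in the dual, some hyperplane of $\mathbb F_2^{c+1}$ contains neither kernel. Both maps remain surjective on this hyperplane, and the relay stores a basis of it.

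When the queues are empty, $U_k=U_2$. Node $N_k$ removes its own packets from the accepted frames and solves for flow 1. Node $N_1$ does the same for flow 2.

*Part 2.* Use (3) with $B=c$. A relay's frame contains $X(m_i-a',n_i)$ for the right neighbor and $X(m_i,n_i-b')$ for the left neighbor. Both are computable, since $a',b'\le c-1$. The end nodes send as before. Rules (5) and (6) now apply with $t=b_i\le c$ and $t=a_i\le c$, respectively, so no header is needed. Decoding again follows from triangularity.

*Part 3.* Fill every relay with $c$ packets of flow 2 before $N_1$ accepts any frame, and then drain the chain. The $r$ buffers determine $rc$ packets, so $B\ge c$. ∎
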